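# The Exact Dimension of Circulant Sketching: From Distances to k-Means

Claude

*Autonomous unpublished manuscript*

**Abstract**—A circulant sketch combines a sampling matrix $\mathbf Q$, a Gaussian circulant matrix $\mathbf A$ and a diagonal sign matrix $\mathbf D$. It has been proposed for kernel k-means with the claim that it needs no more rows than a dense Gaussian matrix. We ask how many rows such a sketch needs when the order of the factors and the sampled rows are chosen as well as possible. Only the order $\mathbf{QAD}$ can work. For $n$ points in $\mathbb R^d$ and distortion $\varepsilon$, uniformly sampled rows need
$$m=\Theta\Big(\frac{\log n}{\varepsilon^2}+\frac{\log n}{\varepsilon}\min\Big\{\frac{\log n}{\log d},\ \log\log d\Big\}\Big)$$
dimensions, and no other distribution of rows does better. For the best fixed set of rows, the minimum is replaced by $\log\log\min\{n,d\}$. Both results hold in the range $m\log n\le d^{1-\Omega(1)}$. The earlier bounds were $O(\varepsilon^{-2}\log^2n)$ and $O(\varepsilon^{-2}\log n\,(\log\log n)^2\log^2d)$. For the columns of a kernel matrix, the reordered sketch attains the Gaussian bound with its leading constant. For k-means costs, $\log n$ can be replaced by $\log(k/\varepsilon)$.

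**Index Terms**—randomized sketching, circulant matrix, Johnson–Lindenstrauss transform, kernel k-means, lower bound.

## 1 Introduction

Random projection is a standard way to reduce the cost of k-means and of its kernel version [3], [4]. A dense Gaussian matrix with $O(\varepsilon^{-2}\log n)$ rows preserves the squared distances among $n$ points within a factor $1\pm\varepsilon$ [2], and hence the cost of every clustering. Dense matrices are expensive to store and to apply. A circulant matrix is described by one vector and is applied by the fast Fourier transform (FFT), so it is an attractive substitute.

Yin, Liu, Wang and Meng [1] proposed the sketch $\mathbf{DAQ}$ for kernel k-means. Their Theorem 5 asserts that it preserves the distances among the $n$ columns of a kernel matrix, with probability $1-\delta$, as soon as
$$m\ge\frac{4\log n-2\log\delta}{\varepsilon-\log(1+\varepsilon)}.\tag{1}$$
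This is the bound for independent Gaussian entries, and it fails for $\mathbf{DAQ}$ (Proposition 1). A repair looks unlikely at first, because partial circulant matrices can need $\varepsilon^{-2}\log^2n$ rows [7]. That lower bound, however, concerns consecutive rows, whereas the construction in [1] contains a random sampling matrix. This suggests a question: *can the choice of rows make one circulant matrix as good as a dense one, and if not, what is the exact loss?*

We answer this question. The loss is at most an iterated logarithm, and it depends on whether the data may depend on the rows. The contributions are the following.

1) For random rows, we prove matching upper and lower bounds in $n$, $d$ and $\varepsilon$ (Theorems 3 and 4). At small constant distortion, the Gaussian order is attained exactly when $n$ is at most polynomial in $d$.

2) For fixed rows, we prove that every row set needs an additional term $\varepsilon^{-1}\log n\,\log\log\min\{n,d\}$, and that almost every row set needs no more (Theorems 3 and 4).

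3) For the columns of a kernel matrix, we recover (1) up to a factor $1+O(\varepsilon+1/\log n)$ once the factors are reversed (Corollary 1).

4) For k-means, we obtain a sketch dimension that does not depend on the number of points. It is tight when $1/\varepsilon$ is at most polynomial in $k$ (Theorem 5).

Sections 2 and 3 give related work and background. Section 4 describes the sketch, Section 5 states the guarantees, and Section 6 proves them. The paper is theoretical and reports no experiments.

## 2 Related Work

Hinrichs and Vybíral [5] introduced circulant embeddings with random column signs and consecutive rows, and proved that $O(\varepsilon^{-2}\log^3n)$ rows suffice. Vybíral [6] improved this to $O(\varepsilon^{-2}\log^2n)$. Freksen and Larsen [7] proved a matching lower bound for consecutive rows, a Rademacher generator and large $d$. Compared with [6], our upper bounds are smaller by a factor of order at least $\log n/\log\log n$. Unlike [7], our lower bounds cover every choice of rows and allow $d$ to be much smaller than $n$.

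Krahmer, Mendelson and Rauhut [9] proved a restricted isometry property for arbitrary fixed rows. Through the theorem of Krahmer and Ward [8], it gives $O(\varepsilon^{-2}\log n\,(\log\log n)^2\log^2d)$ rows. Zhang and Cheng [10] obtained small improvements in some parameter ranges. Our bounds are smaller than that of [9] by a factor of order at least $\log^2d\,\log\log n$, although [9] does not need our restriction on $m$. Randomly sampled circulant rows have also been studied for sparse recovery [11] and binary embedding [12].

Other fast transforms reach the optimal number of rows in various ranges, using several mixing stages or a random permutation [13], [14], [15]. We claim no improvement in running time over them. Our aim is to determine what one convolution can do.

**TABLE 1.** Sketch dimensions of circulant embeddings of $n$ points in $\mathbb R^d$. The last two lines assume $m\log n\le d^{1-\Omega(1)}$.

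| Reference | Rows | Sketch dimension | Type |
|---|---|---|---|
| [5] | consecutive | $\varepsilon^{-2}\log^3n$ | upper |
| [6] | consecutive | $\varepsilon^{-2}\log^2n$ | upper |
| [7] | consecutive | $\varepsilon^{-2}\log^2n$ | lower (Rademacher, large $d$) |
| [8], [9] | any fixed set | $\varepsilon^{-2}\log n\,(\log\log n)^2\log^2d$ | upper |
| This paper | best fixed set | $\varepsilon^{-2}\log n+\varepsilon^{-1}\log n\,\log\log\min\{n,d\}$ | tight |
| This paper | uniform, or best distribution | $\varepsilon^{-2}\log n+\varepsilon^{-1}\log n\,\min\{\frac{\log n}{\log d},\log\log d\}$ | tight |

Several ideas in the proofs come from earlier work. Conditioning on the signs to obtain a Gaussian quadratic form is from [6], and disjoint translates of a hard vector appear in [7]. Lemma 1 is an entropy form of the $\Lambda(p)$ property of random sets, due to Bourgain [16] and Talagrand [17]. It parallels the entropic form of Chang's inequality [18]. We prove it directly, to obtain the logarithmic dependence that we need, by combining approximation in relative entropy, as in Lee [19], with a container-style union bound. Lemma 4 uses Maurey's empirical method as in [20].

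## 3 Background

### 3.1 Notation

Coordinates of $\mathbb R^d$ are indexed by $\mathbb Z_d$. We write $e_u$ for the coordinate vectors, $*$ for cyclic convolution, and $(\tau_vy)(u)=y(u-v)$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. Logarithms are natural.

Let $\mathbb E_\xi$ be the uniform average over frequencies $\xi\in\mathbb Z_d$. Set
$$\hat y(\xi)=\sum_uy(u)e^{-2\pi i\xi u/d},\qquad \check f(q)=\mathbb E_\xi f(\xi)e^{2\pi i\xi q/d},\qquad\|f\|_{L^p}^p=\mathbb E_\xi|f|^p .$$
Thus $\|\hat y\|_{L^2}=\|y\|$ and $\|\hat y\|_\infty\le\|y\|_1$. A *density* is a function $f\ge0$ with $\mathbb E_\xi f=1$. Its entropy is $\mathrm{Ent}f=\mathbb E_\xi f\log f$.

Throughout, $\gamma\in(0,1)$ is fixed. The letters $c,C$ denote positive constants that depend only on $\gamma$ and may change from line to line. We always assume $d\ge C$.

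### 3.2 Embeddings and k-Means

**Definition 1.** A linear map $\mathbf S$ *$\varepsilon$-embeds* $X\subset\mathbb R^d$ if, for all $x,x'\in X$,
$$(1-\varepsilon)\|x-x'\|^2\le\|\mathbf Sx-\mathbf Sx'\|^2\le(1+\varepsilon)\|x-x'\|^2 .$$

The k-means cost of a partition $X_1,\dots,X_k$ of a finite set $X$ is
$$\sum_{j=1}^k\frac1{2|X_j|}\sum_{x,x'\in X_j}\|x-x'\|^2 .\tag{2}$$

**Definition 2.** The map $\mathbf S$ *$\varepsilon$-preserves the k-means costs* of $X$ if applying it multiplies the cost of every partition into $k$ parts by a factor in $[1-\varepsilon,1+\varepsilon]$.

Kernel k-means with kernel matrix $\mathbf K\in\mathbb R^{n\times n}$ is ordinary k-means on any vectors with Gram matrix $\mathbf K$, such as the columns of $\mathbf K^{1/2}$. In that case $d=n$.

### 3.3 Known Lower and Upper Bounds

**Theorem 1 (Lower bound [21]).** *There are absolute constants $\varepsilon_0\in(0,1)$ and $C$ with the following property. If $d>2m$, $\varepsilon\le\varepsilon_0$, $\mathbf S:\mathbb R^d\to\mathbb R^m$ is linear, and $x$ is uniform on the unit sphere, then*
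$$\mathbb P\big(|\|\mathbf Sx\|^2-1|>\varepsilon\big)\ge e^{-C(m\varepsilon^2+1)} .$$

**Theorem 2 (Upper bound [4]).** *There is an absolute constant $C_0$ with the following property. Let $k\ge2$ and $\varepsilon\in(0,1/4)$. Suppose that a random linear map $\mathbf S$ satisfies, for every unit vector $x$,*
$$\mathbb P\big(|\|\mathbf Sx\|^2-1|>\varepsilon/10\big)\le(\varepsilon/k)^{C_0},\qquad\mathbb E\|\mathbf Sx\|^4\le6 .$$
*Then, for every finite $X$, it $\varepsilon$-preserves the k-means costs of $X$ with probability at least $0.95$.*

This is the statement established in the proof of [4, Theorem 3.5] for squared distances. The tail condition in Definition 2.1 of [4] follows from the two hypotheses by the Cauchy–Schwarz inequality.

## 4 k-Means with Circulant Sketching

### 4.1 The Sketch

Let $g\sim\mathcal N(0,\mathbf I_d)$ and $\mathbf A_{qu}=g(q-u)/\sqrt m$. Let $\mathbf D=\mathrm{diag}(\sigma)$ with $\sigma$ uniform on $\{\pm1\}^d$. Let $\mathbf Q$ keep the coordinates in a set $\Lambda\subset\mathbb Z_d$ of size $m$. The objects $g,\sigma,\Lambda$ are independent. We study
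$$\mathbf S=\mathbf{QAD},\qquad\mathbf Sx=m^{-1/2}\,(g*\mathbf Dx)|_\Lambda .\tag{3}$$
The other orders, with the sizes of the factors adapted, are easily excluded.

**Proposition 1.** *Let $m\le d-2$ and $\varepsilon\le1/2$. For each of the other five orders of the factors, some set of at most $d$ points is $\varepsilon$-embedded with probability less than $1/2$.*

*Proof.* In $\mathbf{DAQ}$, $\mathbf{ADQ}$ and $\mathbf{AQD}$, sampling precedes convolution. Take the columns of the kernel matrix $\mathbf K=\mathbf I_d$. At least two indices are not sampled, and both corresponding columns are mapped to zero.

In $\mathbf{DQA}$ and $\mathbf{QDA}$, convolution comes first. Take $0$ and the constant unit vector. The squared norm of the image of the latter has the law $\chi^2_1$, which gives $[1/2,3/2]$ probability less than $0.3$. □

### 4.2 The Algorithm and Its Complexity

**Algorithm 1** k-means with a circulant sketch

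```
Input: points x_1,...,x_n in R^d, number of clusters k, sketch dimension m.
Output: a partition of the points and its centroids.
1: Draw g, σ and a uniformly random m-subset Λ of Z_d.
2: Compute S x_i in Eq. (3) by FFT for every i.
3: Run a k-means algorithm on S x_1,...,S x_n.
4: Return its partition, with centroids computed from the original points.
```

The sketch takes $O(d)$ space, and the sketched data take $O(nm)$ space. Step 2 takes $O(nd\log d)$ time, and a Lloyd iteration in step 3 takes $O(nmk)$ time. Suppose that $\mathbf S$ $\varepsilon$-preserves the k-means costs and that step 3 is an $\alpha$-approximation. Then the output is an $\alpha\frac{1+\varepsilon}{1-\varepsilon}$-approximation.

## 5 The Sketch Dimension

For $s\ge1$ define
$$\lambda_{\rm fix}(s)=\log\big(e+\min\{s,\log d\}\big),\qquad\lambda_{\rm ran}(s)=\min\Big\{1+\frac s{\log d},\ \lambda_{\rm fix}(s)\Big\},$$
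$$M_{\rm fix}(s,\varepsilon)=\frac s{\varepsilon^2}+\frac{s\,\lambda_{\rm fix}(s)}\varepsilon,\qquad M_{\rm ran}(s,\varepsilon)=\frac s{\varepsilon^2}+\frac{s\,\lambda_{\rm ran}(s)}\varepsilon .$$
At $s=\log n$, these have the orders shown in the last two lines of Table 1.

**Theorem 3 (Upper bounds).** *Let $n\ge3$, $\varepsilon\in(0,1)$ and $m\log n\le d^{1-\gamma}$.*

*(i) If $\Lambda$ is uniform and $m\ge CM_{\rm ran}(\log n,\varepsilon)$, then every set of at most $n$ points is $\varepsilon$-embedded with probability at least $1-3/n-3/d$.*

*(ii) If $m\ge CM_{\rm fix}(\log n,\varepsilon)$, then all but a fraction $2/d$ of the $m$-subsets $\Lambda$ have the following property. Every set of at most $n$ points, which may depend on $\Lambda$, is $\varepsilon$-embedded with probability at least $1-3/n-1/d$.*

**Theorem 4 (Lower bounds).** *Let $n\ge C$, $\varepsilon\le\varepsilon_0$ and $m\log n\le d^{1-\gamma}$. Let $\Lambda$ have any distribution. Suppose that every set of at most $n$ points is $\varepsilon$-embedded with probability at least $1/2$. Then $m\ge cM_{\rm ran}(\log n,\varepsilon)$. If $\Lambda$ is deterministic, then $m\ge cM_{\rm fix}(\log n,\varepsilon)$.*

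*Proof.* See Sections 6.4 and 6.5. □

**Remark 1.** Uniform rows attain the Gaussian order $\varepsilon^{-2}\log n$ exactly when $\varepsilon\lambda_{\rm ran}(\log n)=O(1)$. This includes every $\varepsilon$ when $n\le d^{O(1)}$, and every $n$ in the stated range when $\varepsilon\le1/\log\log d$. For small constant $\varepsilon$ and $n\ge d^{\log\log d}$, a factor $\log\log d$ is lost under every distribution of rows.

**Remark 2.** Take $d=n$ and a small constant $\varepsilon$. Random rows need $\Theta(\log n)$ dimensions, while the best fixed rows need $\Theta(\log n\log\log n)$. So no deterministic design can replace the sampling matrix. The obstruction is the set of subset sums of $r$ row indices. It has at most $2^r$ elements, and it supports a vector whose sketch has $r$ strongly correlated coordinates.

In the setting of [1], even the constant in (1) can be recovered.

**Corollary 1.** *Let $d=n$, $\varepsilon\in(0,1)$, $\delta\in[1/n,1)$ and $m\log n\le n^{1-\gamma}$. Let $\Lambda$ be uniform. If*
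$$m\ge\Big(1+C\varepsilon+\frac C{\log n}\Big)\frac{4\log n-2\log\delta}{\varepsilon-\log(1+\varepsilon)},$$
*then $\mathbf{QAD}$ $\varepsilon$-embeds the columns of any given $n\times n$ matrix with probability at least $1-\delta-2/n$.*

**Theorem 5 (k-means).** *Let $k\ge2$, $\varepsilon\in(0,1/4)$ and $m\log(k/\varepsilon)\le d^{1-\gamma}$. If $\Lambda$ is uniform and $m\ge CM_{\rm ran}(\log(k/\varepsilon),\varepsilon)$, then, for every finite $X\subset\mathbb R^d$, the sketch $\varepsilon$-preserves the k-means costs of $X$ with probability at least $0.9$. Conversely, if $k\ge C$ and $\varepsilon\le\varepsilon_0$, this guarantee requires $m\ge cM_{\rm ran}(\log k,\varepsilon)$ under every distribution of $\Lambda$.*

*Proof.* See Section 6.6. Corollary 1 is proved in Section 6.4. □

**Remark 3.** For kernel k-means we have $d=n\ge k$. In the range of Theorem 5, $m=O(\varepsilon^{-2}\log(k/\varepsilon))$ therefore suffices, which is the bound of [4] for dense Gaussian matrices. This concerns the dimension of the sketch. It does not remove the cost of forming the features, and it does not imply the claim in [1] that $m=\sqrt n$ gives the optimal excess risk.

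## 6 Proof

### 6.1 Preparations

We use four published inequalities.

**Proposition 2 ([22, Lemma 1]).** *Let $\mathbf B$ be a matrix, $\mathbf\Sigma=\mathbf{BB}^T$, $g$ a standard Gaussian vector, and $u>0$. Each of the inequalities*
$$\|\mathbf Bg\|^2\le\operatorname{tr}\mathbf\Sigma+2\|\mathbf\Sigma\|_F\sqrt u+2\|\mathbf\Sigma\|u,\qquad\|\mathbf Bg\|^2\ge\operatorname{tr}\mathbf\Sigma-2\|\mathbf\Sigma\|_F\sqrt u$$
*fails with probability at most $e^{-u}$.*

Since $\|\mathbf\Sigma\|_F\le\|\mathbf B\|_F\|\mathbf B\|$, the first inequality implies
$$\|\mathbf Bg\|^2\le2\|\mathbf B\|_F^2+3\|\mathbf B\|^2u.\tag{4}$$

**Proposition 3 ([23]).** *If $\mathcal C\subset\mathbb R^d$ is closed and convex and $\sigma$ is uniform on $\{\pm1\}^d$, then $\mathbb P(\sigma\in\mathcal C)\,\mathbb P(\operatorname{dist}(\sigma,\mathcal C)>u)\le e^{-u^2/16}$.*

**Proposition 4 ([24, Theorem 2.2]).** *Sample $\mathbf X_1,\dots,\mathbf X_m$ uniformly without replacement from a finite family of positive semidefinite $d\times d$ matrices of norm at most 1. Let $\mu=m\|\mathbb E\mathbf X_1\|$. For $r\ge\mu$,*
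$$\mathbb P\Big(\Big\|\sum_i\mathbf X_i\Big\|\ge r\Big)\le d\,(e\mu/r)^r .$$

**Proposition 5 ([25]).** *If $Z$ is a nonzero polynomial of degree at most 2 in independent standard Gaussians, then $\mathbb P\big(|Z|\le\eta(\mathbb EZ^2)^{1/2}\big)\le C\sqrt\eta$ for every $\eta>0$.*

For $y\in\mathbb R^d$, define the $m\times d$ matrix $\mathbf T_y$ by $\mathbf T_yv=(v*y)|_\Lambda$. It is linear in $y$, and $\sqrt m\,\mathbf Sx=\mathbf T_{\mathbf Dx}\,g$. The covariance matrix $\mathbf\Sigma_y=\mathbf T_y\mathbf T_y^T$ has entries $\rho_y(q-q')$, where
$$\rho_y(v)=\langle y,\tau_vy\rangle,\qquad\sum_v\rho_y(v)^2=\|\hat y\|_{L^4}^4 .\tag{5}$$
The second identity is Parseval's. Put $\beta=\gamma/3$.

### 6.2 Proof About Random Row Sets

**Lemma 1.** *With probability at least $1-2/d$, a uniform $m$-subset $\Lambda$ has the following two properties.*

*(R1) Every density $f$ satisfies*
$$\sum_{q\in\Lambda}|\check f(q)|^2\le C\big(1+\mathrm{Ent}f+md^{\beta-1}\|f\|_{L^2}^2\big).$$

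*(R2) Every $v\ne0$ satisfies $|\{q:q,q+v\in\Lambda\}|\le C(1+m^2d^{\beta-1})$.*

We call such a set *regular*.

*Proof.* For a fixed set $U$ and a positive integer $r\ge em\,d^{\beta-1}|U|$,
$$\mathbb P(|\Lambda\cap U|\ge r)\le\binom mr\Big(\frac{|U|}d\Big)^r\le d^{-\beta r}.\tag{6}$$

*Step 1: a family of test sets.* Let $J=\lceil\log_2d\rceil$ and $u_j=2^{-j}$ for $1\le j\le J$. A *letter* is a function of $\xi$ of the form $u_j\varphi/2$, where $\varphi$ is $\pm\cos(2\pi\xi q/d)$ or $\pm\sin(2\pi\xi q/d)$. There are at most $4dJ$ letters. For a finite word $\omega$, let $h_\omega$ be the density proportional to the exponential of the sum of its letters. Set
$$U(\omega,j)=\{q:|\check h_\omega(q)|>2u_j\}.$$

For $\ell\ge1$, there are at most $J(4dJ)^\ell\le d^{2\ell}$ pairs $(\omega,j)$ with $|\omega|=\ell$. Apply (6) to each of them with $r=\lceil4\ell/\beta+em\,d^{\beta-1}|U(\omega,j)|\rceil$. Except with probability $\sum_{\ell\ge1}d^{-2\ell}\le1/d$, all pairs satisfy
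$$|\Lambda\cap U(\omega,j)|\le1+4|\omega|/\beta+em\,d^{\beta-1}|U(\omega,j)|.\tag{7}$$
The empty word also satisfies (7), because its sets are contained in $\{0\}$.

*Step 2: approximating a density.* Given $f$, we build a word in stages $j=1,\dots,J$, starting from the empty word. Let $h$ denote the density of the current word. In stage $j$, suppose that $\|\check f-\check h\|_\infty>u_j$. Then some $\varphi$ as above has $\mathbb E_\xi(f-h)\varphi>u_j/2$, and we append the letter $\eta\varphi$ with $\eta=u_j/2$. By Hoeffding's lemma, the divergence $\mathbb E_\xi f\log(f/h)$ decreases by
$$\eta\,\mathbb E_\xi f\varphi-\log\mathbb E_\xi he^{\eta\varphi}\ \ge\ \eta\,\mathbb E_\xi(f-h)\varphi-\eta^2/2\ \ge\ u_j^2/8 .$$
We repeat this while possible. The divergence starts at $\mathrm{Ent}f$ and is nonnegative. So stage $j$ ends after some number $\nu_j$ of steps, and $\sum_j\nu_ju_j^2\le8\,\mathrm{Ent}f$. The word $\omega_j$ at the end of stage $j$ has length $\nu_1+\dots+\nu_j$. Hence
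$$\sum_ju_j^2|\omega_j|\le\tfrac43\sum_j\nu_ju_j^2\le11\,\mathrm{Ent}f.\tag{8}$$

*Step 3: summing the scales.* Write $U_j=U(\omega_j,j)$. Since $\|\check f-\check h_{\omega_j}\|_\infty\le u_j$,
$$\{|\check f|>3u_j\}\subset U_j\subset\{|\check f|>u_j\}.$$
We have $|\check f|\le1<3u_1$. Considering the least $j$ with $|\check f(q)|>3u_j$, if there is one, the first inclusion gives
$$|\check f(q)|^2\le9u_J^2+36\sum_ju_j^2\,\mathbb I_{q\in U_j}.$$
The second inclusion gives
$$\sum_ju_j^2|U_j|\le\tfrac43\sum_q|\check f(q)|^2=\tfrac43\|f\|_{L^2}^2 .$$
Sum the first bound over $q\in\Lambda$ and use (7), (8) and the second bound. This proves (R1).

*Step 4: differences.* Fix $v\ne0$ and let $r=\lceil2/\beta+em^2d^{\beta-1}\rceil$. The pair $\{q,q+v\}$ meets only the pairs indexed by $q$ and $q\pm v$. So if the count in (R2) is at least $3r$, then $\Lambda$ contains $r$ disjoint such pairs. This has probability at most $\binom dr(m/d)^{2r}\le d^{-\beta r}\le d^{-2}$. A union bound over $v$ proves (R2). □

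**Lemma 2.** *If $\Lambda$ is regular and $\|y\|\le3$, then*
$$\|\mathbf T_y\|^2\le C\log\big(e+\|\hat y\|_{L^4}\big)+Cmd^{\beta-1}\big(1+\|\hat y\|_\infty^2\big),\tag{9}$$
$$\big\|\mathbf\Sigma_y-\|y\|^2\mathbf I\big\|_F^2\le C\big(1+m^2d^{\beta-1}\big)\|\hat y\|_{L^4}^4.\tag{10}$$

*Proof.* Inequality (10) follows from (5) and (R2).

For (9), take a unit vector $v$ and let $F=\hat v\hat y$, so that $\mathbf T_yv=\check F|_\Lambda$. Hölder's inequality gives
$$\|F\|_{L^1}\le3,\qquad\|F\|_{L^{4/3}}\le\|\hat y\|_{L^4},\qquad\|F\|_{L^2}\le\|\hat y\|_\infty .$$
Write $F=\sum_{a=0}^3i^aF_a$ with $0\le F_a\le|F|$. Each $f_a=1+(F_a-\mathbb E_\xi F_a)/3$ is a density bounded by $1+|F|$. Thus $\|f_a\|_{L^2}\le1+\|\hat y\|_\infty$, and Jensen's inequality gives
$$\mathrm{Ent}f_a\le3\log\mathbb E_\xi f_a^{4/3}\le4\log\big(1+\|\hat y\|_{L^4}\big).$$
Finally, $|\check F(0)|\le3$, and $\check F(q)=3\sum_ai^a\check f_a(q)$ for $q\ne0$. Applying (R1) to the four densities proves (9). □

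### 6.3 Proof About a Single Vector

In this subsection we assume
$$s\ge1,\qquad ms\le d^{1-2\beta}.\tag{11}$$
Then the second term in (9) is at most a constant whenever $\|\hat y\|_\infty^2\le C(s+\log d)$.

**Lemma 3.** *Let $\|x\|=1$. With probability at least $1-2e^{-s}$, the vector $y=\mathbf Dx$ can be written as $y_0+y_1$, where*
$$\|\hat y_0\|_\infty\le C\sqrt{\log d},\qquad\|\hat y_0\|_{L^4}\le2,\qquad\|y_1\|_1\le4\sqrt s,\qquad\|y_1\|\le2 .$$
*On this event, $\|\hat y\|_\infty^2\le C(s+\log d)$ and $\|\hat y\|_{L^4}^4\le Cs$.*

*Proof.* Let $\mathcal C$ consist of those $a\in[-1,1]^d$ for which $z=\mathrm{diag}(a)x$ satisfies $\|\hat z\|_\infty^2\le4\log(16d)$ and $\|\hat z\|_{L^4}^4\le12$. This set is closed and convex.

For $a=\sigma$, the first condition fails with probability at most $1/4$, by Hoeffding's inequality for the real and imaginary parts and a union bound. The second also fails with probability at most $1/4$, because $\mathbb E|\hat y(\xi)|^4\le3$.

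By Proposition 3, with probability at least $1-2e^{-s}$ there is $a\in\mathcal C$ with $\|\sigma-a\|\le4\sqrt s$. Take $y_0=\mathrm{diag}(a)x$ and $y_1=\mathrm{diag}(\sigma-a)x$. The bounds on $y_1$ follow from the Cauchy–Schwarz inequality and from $\|\sigma-a\|_\infty\le2$. The last assertions follow from $\|\hat y_1\|_\infty\le4\sqrt s$ and $\|\hat y_1\|_{L^4}^4\le\|\hat y_1\|_\infty^2\|y_1\|^2\le64s$. □

The next lemma shows that the large Fourier coefficients of $y_1$ have a description much shorter than $s$.

**Lemma 4.** *Let $s\ge\log^4d$ and $L=\log^2d$. There is a set $\mathcal W\subset\mathbb R^d$ with $\log|\mathcal W|\le Cs/\log^2d$ and the following properties. Every $w\in\mathcal W$ has $\|w\|\le2$ and $\|\hat w\|_\infty\le4\sqrt s$. For every $y_1$ with $\|y_1\|_1\le4\sqrt s$ and $\|y_1\|\le2$, some $w\in\mathcal W$ has $\|\hat y_1-\hat w\|_\infty\le2L$.*

*Proof.* The vector $y_1$ is the mean of a random vector with values in $\{0\}\cup\{\pm4\sqrt s\,e_u\}$. Let $y'$ be the average of $p=\lceil64s\log(8d)/L^2\rceil$ independent copies. Hoeffding's inequality gives
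$$\mathbb P\big(\|\hat y'-\hat y_1\|_\infty>L\big)\le4d\,e^{-pL^2/(64s)}\le\tfrac12 .$$
Fix a realization with error at most $L$, and define $w$ by $\hat w=\hat y'\,(1-L/|\hat y'|)_+$. Conjugate symmetry shows that $w$ is real. Pointwise, $|\hat w|\le|\hat y_1|$ and $|\hat w-\hat y_1|\le2L$.

Let $\mathcal W$ be the set of all $w$ obtained in this way. Each is determined by $y'$, which has at most $(2d+1)^p$ possible values. Hence $\log|\mathcal W|\le C(s/\log^2d+\log d)\le Cs/\log^2d$. □

**Theorem 6.** *Assume (11), and write $\Delta(x)=\big|\|\mathbf Sx\|^2-1\big|$.*

*(a) For each regular $\Lambda$ there is a set $G_\Lambda\subset\mathbb R^d$ with $\mathbb P(g\in G_\Lambda)\ge1-1/d$ such that every unit vector $x$ satisfies*
$$\mathbb P_{g,\sigma}\Big(g\in G_\Lambda,\ \Delta(x)>C\sqrt{\tfrac sm}+C\tfrac sm\lambda_{\rm fix}(s)\Big)\le5e^{-s}.$$

*(b) For uniform $\Lambda$, every unit vector $x$ satisfies*
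$$\mathbb P\Big(\Lambda\text{ regular},\ \Delta(x)>2(1+Cd^{-\beta})\sqrt{\tfrac sm}+C\tfrac sm\big(1+\tfrac s{\log d}\big)\Big)\le5e^{-s}.$$

*Proof.* Fix signs for which the conclusion of Lemma 3 holds, and put $y=\mathbf Dx$. The matrix $\mathbf\Sigma_y$ has unit diagonal. For regular $\Lambda$, (10) and (11) give
$$\|\mathbf\Sigma_y\|_F^2\le m(1+Cd^{-\beta})+Cs.\tag{12}$$
By Proposition 2, except with probability $2e^{-s}$ over $g$,
$$\Delta(x)\le2(1+Cd^{-\beta})\sqrt{\tfrac sm}+C\tfrac sm\big(1+\|\mathbf T_y\|^2\big).\tag{13}$$

*Part (b).* The matrix $\mathbf T_y^T\mathbf T_y$ is the sum, over $q\in\Lambda$, of the projections onto the unit vectors $y(q-\cdot)$. The sum over all $q\in\mathbb Z_d$ has norm $\|\hat y\|_\infty^2$. So Proposition 4 applies with $\mu=m\|\hat y\|_\infty^2/d\le d^{-\beta}/e$. For $r=(1+s/\log d)/\beta$ it gives
$$\mathbb P_\Lambda\big(\|\mathbf T_y\|^2\ge r\big)\le d^{1-\beta r}=e^{-s}.$$
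Together with (13) and Lemma 3, this proves (b).

*Part (a), first case.* By (9), $\|\mathbf T_y\|^2\le C\log(e+s)$. If $s<\log^4d$, this is at most $C\lambda_{\rm fix}(s)$. If $m\ge s\log^2d$, then $\frac sm\log(e+s)\le C\sqrt{s/m}$. In either situation (13) proves (a) with $G_\Lambda=\mathbb R^d$.

*Part (a), second case.* Now let $s\ge\log^4d$ and $m<s\log^2d$. Then $\lambda_{\rm fix}(s)\ge\log\log d$, and (11) gives $m^2d^{\beta-1}\le C$.

We first define $G_\Lambda$. For $w\in\mathcal W$, let $\mathbf B_w$ be the part of the singular value decomposition of $\mathbf T_w$ with singular values above 3. Thus $\|\mathbf T_w-\mathbf B_w\|\le3$. Every eigenvalue $a>9$ of $\mathbf\Sigma_w$ satisfies $a\le(a-4)^2\le(a-\|w\|^2)^2$. Since $\|\hat w\|_{L^4}^4\le64s$, Lemma 2 gives
$$\|\mathbf B_w\|_F^2\le\big\|\mathbf\Sigma_w-\|w\|^2\mathbf I\big\|_F^2\le Cs,\qquad\|\mathbf B_w\|^2\le C\log d .$$
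Apply (4) with $u=\log(d|\mathcal W|)\le Cs/\log^2d$ and take a union bound. With probability at least $1-1/d$,
$$\|\mathbf B_wg\|^2\le Cs\quad\text{for all }w\in\mathcal W.\tag{14}$$
Let $G_\Lambda$ be the set of such $g$. It does not depend on $x$ or $\sigma$.

Return to $y=y_0+y_1$, and choose $w\in\mathcal W$ for $y_1$ by Lemma 4. The vector $z=y-w$ has $\|z\|\le3$ and $\|\hat z\|_\infty\le C\log^2d\le C\sqrt s$. So (9) gives $\|\mathbf T_z\|^2\le C\log\log d$. Therefore
$$\mathbf V=\mathbf T_y-\mathbf B_w=\mathbf T_z+(\mathbf T_w-\mathbf B_w)$$
satisfies $\|\mathbf V\|^2\le C\log\log d$.

Let $\mathbf\Pi$ project onto the eigenspaces of $\mathbf\Sigma_y$ with eigenvalues above 2. By (10), its rank is at most $\|\mathbf\Sigma_y-\mathbf I\|_F^2\le Cs$. Hence $\|\mathbf{\Pi V}\|_F^2\le Cs\log\log d$. Neither $\mathbf\Pi$ nor $\mathbf V$ depends on $g$. By (4), $\|\mathbf{\Pi V}g\|^2\le Cs\log\log d$ except with probability $e^{-s}$. When (14) also holds,
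$$\|\mathbf\Pi\mathbf T_yg\|^2\le2\|\mathbf{\Pi V}g\|^2+2\|\mathbf B_wg\|^2\le Cs\log\log d.\tag{15}$$

The covariance of $(\mathbf I-\mathbf\Pi)\mathbf T_yg$ has trace at most $m$ and norm at most 2. By Proposition 2, except with probability $e^{-s}$,
$$\|(\mathbf I-\mathbf\Pi)\mathbf T_yg\|^2\le m+2\sqrt{2ms}+4s.\tag{16}$$
Adding (15) and (16) bounds $\|\mathbf T_yg\|^2$ from above. By (12) and Proposition 2, we also have $\|\mathbf T_yg\|^2\ge m-C\sqrt{ms}-Cs$ except with probability $e^{-s}$. Including Lemma 3, the exceptional probabilities total $5e^{-s}$. □

For uniform $\Lambda$, let $G$ be the event that $\Lambda$ is regular and $g\in G_\Lambda$. Then $\mathbb P(G)\ge1-3/d$. Taking the better of (a) and (b), every unit vector $x$ satisfies
$$\mathbb P\Big(G,\ \Delta(x)>C\sqrt{\tfrac sm}+C\tfrac sm\lambda_{\rm ran}(s)\Big)\le5e^{-s}.\tag{17}$$

### 6.4 Proof of Theorem 3 and Corollary 1

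*Proof of Theorem 3.* Take $s=3\log n$. Condition (11) holds because $3d^{1-3\beta}\le d^{1-2\beta}$. There are at most $n^2/2$ normalized differences of points, and $\frac{n^2}2\cdot5e^{-s}\le3/n$. A union bound in (17) proves (i). A union bound in Theorem 6(a) proves (ii) for every regular $\Lambda$. □

*Proof of Corollary 1.* Take $s=\log(3n^2/\delta)\le C\log d$, and put $a=2\sqrt{s/m}$. By Lemma 1 and Theorem 6(b), with probability at least $1-\delta-2/n$, every normalized difference $x$ satisfies
$$\Delta(x)\le a\,(1+C'/\log n+C'a),$$
where $C'$ depends only on $\gamma$. Since $\varepsilon-\log(1+\varepsilon)\le\varepsilon^2/2$, the hypothesis on $m$ gives
$$a^2\le\varepsilon^2\,\frac{1+1/\log n}{1+C\varepsilon+C/\log n}.$$
For $C$ sufficiently large in terms of $C'$, these two inequalities give $\Delta(x)\le\varepsilon$. □

### 6.5 Proof of Theorem 4

For $\mathbf q=(q_1,\dots,q_r)\in\mathbb Z_d^r$, let $y_{\mathbf q}$ be the unit vector obtained by normalizing
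$$(e_0+e_{q_1})*\cdots*(e_0+e_{q_r}).$$
Its support has at most $2^r$ elements.

**Lemma 5.** *For all $i,j$, we have $\rho_{y_{\mathbf q}}(q_i-q_j)\ge1/16$.*

*Proof.* The case $i=j$ is clear. Otherwise write $y=y_{\mathbf q}=z*(e_0+e_{q_i})*(e_0+e_{q_j})$ with $z\ge0$. Then $\|z\|\ge1/4$. Both $\tau_{q_i}y$ and $\tau_{q_j}y$ dominate $\tau_{q_i+q_j}z$ coordinatewise. So their inner product, which equals $\rho_y(q_i-q_j)$, is at least $\|z\|^2$. □

*Proof of Theorem 4.* Put $s=\log n$. Below, $o(1)$ tends to zero as $\min\{n,d\}\to\infty$, uniformly in the other parameters.

*Step 1: the first term.* Let $X$ consist of $0$ and $n-1$ independent uniform unit vectors. Given $\mathbf S$, Theorem 1 shows that $X$ is $\varepsilon$-embedded with probability at most $\exp\big(-(n-1)e^{-C(m\varepsilon^2+1)}\big)$. By the hypothesis, this quantity is at least $1/2$. Hence
$$m\ge cs/\varepsilon^2.\tag{18}$$
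In particular, $s^2\le Cms\le Cd^{1-\gamma}$.

*Step 2: the hard set.* Define
$$t=\Big\lfloor\frac\gamma{1024}\min\{s,\log d\}\Big\rfloor,\qquad J=\Big\lfloor\frac s{16t}\Big\rfloor,\qquad N=\lceil e^{4t}\rceil .$$
Then $t\ge4$, $J\ge64$, $s/32\le Jt\le s/16$ and $N\le e^{5t}\le d^{\gamma/200}$.

For deterministic $\Lambda$, let $r=\lfloor\log_2t\rfloor\ge c\lambda_{\rm fix}(s)$. For general $\Lambda$, let
$$r=\min\big\{\lfloor\log_2t\rfloor,\ \lfloor s/(4\log d)\rfloor\big\}.$$
If this is zero, then $\lambda_{\rm ran}(s)\le5$ and (18) suffices. Otherwise $r\ge c\lambda_{\rm ran}(s)$. In both cases $r\le m$ by (18). It remains to prove that $\varepsilon m\ge crs$.

Draw $JN$ independent uniform shifts $v\in\mathbb Z_d$, arranged in $J$ blocks of $N$. Let $X$ consist of $0$ and all vectors
$$J^{-1/2}\sum_{b=1}^J\tau_{v_b}y_{\mathbf q},\qquad v_b\text{ a shift in block }b.\tag{19}$$
For deterministic $\Lambda$, the tuple $\mathbf q$ lists the first $r$ elements of $\Lambda$. For general $\Lambda$, it ranges over all of $\mathbb Z_d^r$, which has at most $n^{1/4}$ elements. In both cases $X$ is independent of $\mathbf S$, and
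$$|X|\le1+n^{1/4}N^J\le1+n^{9/16}\le n .$$

*Step 3: the shifts rarely overlap.* Condition on $\Lambda$, and let $\mathbf q$ list its first $r$ elements. Put $y=y_{\mathbf q}$, $H=\operatorname{supp}y$ and $W=\{q_1,\dots,q_r\}-H$. Then $|H|\le t$ and $|W|\le rt$.

The $JN$ sets $W-v$ are pairwise disjoint except with probability
$$(JN)^2|W|^2/d\le s^2r^2d^{\gamma/100-1}=o(1).$$
When they are disjoint, so are the sets $H+v$. Next define
$$Y=\sum_{v\ne v'}\ \sum_{h\in H}y(h)^2\,\big|(\Lambda-h-v)\cap(W-v')\big|,$$
where the outer sum is over ordered pairs of differently indexed shifts. We have
$$\mathbb EY\le(JN)^2m|W|/d\le J^2rt\,d^{\gamma/100-\gamma}.$$
So $Y\le J^2rt/64$ with probability $1-o(1)$. Fix shifts with both properties, and let $\Omega=\bigcup_v(W-v)$.

*Step 4: selecting a point.* Call a shift $v$ *good* if $\sigma=+1$ on $H+v$ and
$$\sum_{i=1}^r(g*\tau_vy)(q_i)\ge\frac r4\sqrt t .$$
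The sum is a centered Gaussian variable that depends only on the restriction of $g$ to $W-v$. By Lemma 5, its variance is at least $r^2/16$. For $t\ge4$, a standard Gaussian exceeds $\sqrt t$ with probability at least $e^{-t}$. So the shifts are good independently, each with probability at least $2^{-t}e^{-t}\ge e^{-2t}$.

Some block has no good shift with probability at most $J\exp(-e^{2t})$. This is $o(1)$, because $\log J\le\min\{s,\log d\}\le Ct$. Otherwise take the first good shift in each block, and let $x\in X$ be the corresponding vector (19). Then $\|x\|=1$ and $\mathbf Dx=x$. By the Cauchy–Schwarz inequality,
$$\sum_{i=1}^r(g*x)(q_i)^2\ge\frac1r\Big(\frac r4\sqrt{Jt}\Big)^2=\frac{rJt}{16}.\tag{20}$$

*Step 5: the other rows do not compensate.* Condition also on $\sigma$ and on $g|_\Omega$. This fixes $x$ and the $r$ values in (20). The remaining coordinates of $g$ are independent standard Gaussians, and
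$$Z=m\big(\|\mathbf Sx\|^2-1\big)=\sum_{q\in\Lambda}(g*x)(q)^2-m$$
is a polynomial of degree at most 2 in them. The conditional variances satisfy
$$\sum_{q\in\Lambda}\operatorname{Var}(g*x)(q)=m-\sum_ux(u)^2\,|(\Lambda-u)\cap\Omega|\ \ge\ m-|W|-\frac YJ .$$
To see the inequality, take $u=h+v_b$. Then $x(u)^2=y(h)^2/J$, the set $W-v_b$ contributes at most $|W|$ to the intersection, and the other sets are counted in $Y$.

Adding the squared conditional means in (20) gives
$$\mathbb EZ\ge\frac{rJt}{16}-rt-\frac{rJt}{64}\ge\frac{rJt}{32}\ge\frac{rs}{1024}.$$
Since $(\mathbb EZ^2)^{1/2}\ge\mathbb EZ$, Proposition 5 shows that $|Z|>crs$ with conditional probability at least $0.9$.

Now remove the conditioning. With probability at least $3/4$, some unit vector $x\in X$ has $\big|\|\mathbf Sx\|^2-1\big|>crs/m$. By averaging, the same holds for some fixed choice of the shifts. Since $0\in X$, the hypothesis of the theorem forces $\varepsilon m\ge crs$. □

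### 6.6 Proof of Theorem 5

*Proof.* Take $s=C_0\log(k/\varepsilon)+\log10$, which satisfies (11). Consider the law of $\mathbf S$ conditioned on the event $G$ in (17). Since $\mathbb P(G)\ge1/2$, the hypothesis on $m$ gives
$$\mathbb P\big(\Delta(x)>\varepsilon/10\mid G\big)\le10e^{-s}=(\varepsilon/k)^{C_0}$$
for every unit vector $x$. Before conditioning, $\|\mathbf Sx\|^2$ is an average of squares of standard Gaussians. Hence $\mathbb E\|\mathbf Sx\|^4\le3$, and $\mathbb E[\|\mathbf Sx\|^4\mid G]\le6$. Theorem 2 applies to the conditioned map. The overall probability of success is at least $0.95(1-3/d)\ge0.9$.

For the converse, take any $k+1$ distinct points. A partition into one pair and $k-1$ singletons has cost equal to half the squared distance of the pair, by (2). So a map that $\varepsilon$-preserves all k-means costs also $\varepsilon$-embeds the points. Smaller sets can be enlarged to $k+1$ points. Theorem 4 with $n=k+1$ gives the lower bound. □

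## 7 Conclusion

We have determined, up to constant factors, how many rows a Gaussian circulant sketch needs when its rows are chosen as well as possible. With the factors in the order $\mathbf{QAD}$ and uniformly sampled rows, the sketch matches a dense Gaussian matrix for polynomially many points, which includes the kernel setting. For larger point sets, or for fixed rows, subset sums of the row indices force an additional term. This term is at most of order $\varepsilon^{-1}\log n\log\log d$, and almost every row set attains the optimal order.

The results assume $m\log n\le d^{1-\gamma}$ and a Gaussian generator. The lower bounds concern a circulant of the same size as the input, since padding with zeros increases $d$ and can remove the additional term at the cost of a longer FFT. Sketch dimensions closer to $d$, and Rademacher generators, are not settled here.
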